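# Minimax Rates of Convergence in Density Deconvolution with an Arbitrary Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density on $\mathbb R^d$ is to be estimated from copies of $X=U+Z$, possibly accompanied by side information about the error $Z$. For every known error distribution, the minimax mean integrated squared error is determined up to constant factors by one explicit formula. It is the bias–variance formula of the deconvoluting kernel estimator, with the squared error characteristic function replaced by the mean square of a conditional characteristic function. Nothing is assumed about the zeros, decay, moments or absolute continuity of the error. The unknown density lies in a Sobolev ball, has a polynomial envelope of unspecified scale, and changes little under unit shifts when that scale is large. Without the last condition the formula is correct to within a logarithm. Applications give the exact order of the risk in two models with replicated measurements.

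*Key Words and Phrases:* Conditional characteristic function, deconvolution, measurement error, minimax risk, rates of convergence, replicated measurements.

## 1. Introduction

Suppose that $U$ and $Z$ are random vectors in $\mathbb R^d$, that $U$ has unknown density $g$, and that the pair $(Z,V)$ is independent of $U$ and has a known distribution. The data are $n$ independent copies $(X_i,V_i)$ of $(X,V)$, where $X=U+Z$. Ordinary deconvolution is the case of constant $V$. In general $V$ takes values in a standard Borel space, and may record an error variance or the differences among replicates. Write $h$ for the distribution of $Z$ and $\varphi_u(t)=\int e^{it\cdot x}u(dx)$.

The kernel estimator of Stefanski and Carroll (1990) balances its bias against a variance governed by $n^{-1}\int_{|t|\le1/\lambda}|\varphi_h|^{-2}$. Stefanski (1990) carried out this balance assuming nothing about $h$ except that $\varphi_h$ is real, has no zeros and has a given supersmooth tail. He suggested that the resulting logarithmic rate was not an artifact of his inequalities. This raises a general question: which feature of the error distribution determines the best possible rate?

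Answers are known for particular families of errors.

- Carroll and Hall (1988), Zhang (1990) and Fan (1991) obtained optimal rates for nonvanishing $\varphi_h$ with regular decay, under further conditions on $h$. Efromovich (1997) and Butucea and Tsybakov (2008) obtained exact constants in supersmooth cases.
- Hall and Meister (2007), Meister (2008), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021) found rates when $\varphi_h$ has zeros of a prescribed pattern.
- Devroye (1989) allowed any $\varphi_h$ that is nonzero almost everywhere, but established consistency only.
- General variational bounds are available for linear functionals (Donoho and Liu, 1991) and, within logarithms, for certain finite-dimensional inverse problems (Juditsky and Nemirovski, 2020).

This paper gives a formula that covers all errors, for the class of densities defined in Section 2. Let $W$ be an independent vector with a fixed band-limited density, and define

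$$I_R(t)=E\,\bigl|E\bigl(e^{it\cdot Z}\mid Z+RW,\;V\bigr)\bigr|^2 . \tag{1.1}$$

The minimax risk has the order obtained by putting $I_R(t)$ in place of $|\varphi_h(t)|^2$ in the kernel formula, with $R$ a specified power of the bandwidth. The function $I_R$ stays positive at isolated zeros of $\varphi_h$, and it registers whatever the data reveal about the errors themselves.

Bridging zeros of $\varphi_h$ by means of neighbouring frequencies is an idea of Meister (2008). The lower bound uses the method of Assouad (1983) with band-limited perturbations, as is customary. The new step is Lemma 3.1. It shows that a nearly extremal pair of a bilinear form on a small frequency cell automatically has small bias, whatever the error distribution.

## 2. Minimax Results

Fix $s>0$, $L>0$, $M\ge2$, $0\le\eta\le1$ and an integer $m>d/2$. Let $w$ be the density proportional to $(1+|x|^2)^{-m}$. Let $k$ be an even density such that $k\asymp w$ and $\varphi_k$ vanishes outside the unit ball. The convolution of $w$ with a suitable band-limited Schwartz density is an example. Write $w_r(x)=r^{-d}w(x/r)$, and similarly $k_r$. The vector $W$ in (1.1) has density $k$.

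The following conditions on $g$ are used:

(B1) $\int(1+|t|)^{2s}|\varphi_g(t)|^2dt\le L$;

(B2) $g\le Mw_r$;

(B3) $\int\{g^{1/2}(x+y)-g^{1/2}(x)\}^2dx\le Mr^{-\eta}$ whenever $|y|\le1$.

Let $\mathcal S$ be the set of densities satisfying (B1). Let $\mathcal G$ consist of those members of $\mathcal S$ that satisfy (B2) and (B3) for a common $r\ge1$. This $r$ is called a scale of $g$; it is unknown and may be arbitrarily large.

Condition (B3) excludes densities that are both very wide and rough. It is vacuous if $\eta=0$ or $r=1$. When $d=m=1$, it follows from (B2) for every unimodal density.

For a class $\mathcal F$ define
$$\mathrm{MISE}_n^*(\mathcal F)=\inf_{\hat g}\sup_{g\in\mathcal F}E\int(\hat g-g)^2,$$
where the infimum is over all estimators.

### 2.1. Mean Integrated Squared Error

Put $R(\lambda)=\lambda^{-2s/(d+\eta)}$ and

$$\Psi_n=1\wedge\inf_{0<\lambda\le1}\Bigl\{\lambda^{2s}+\frac1n\int_{|t|\le1/\lambda}\frac{dt}{I_{R(\lambda)}(t)}\Bigr\}. \tag{2.1}$$

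**THEOREM 2.1.** *Let $(Z,V)$ have any distribution, and choose $z_0\ge1$ with $\Pr(|Z|\le z_0)\ge3/4$. For all $n\ge1$:*

(i) *if $\eta>0$, then $c\Psi_n\le \mathrm{MISE}_n^*(\mathcal G)\le C\Psi_n$;*

(ii) *if $\eta=0$, then $c\Psi_n/\log(3/\Psi_n)\le \mathrm{MISE}_n^*(\mathcal G)\le C\Psi_n$.*

*The constant $c>0$ depends only on $d,s,L,M,\eta,m$ and $k$. The constant $C$ depends only on these and $z_0$.*

PROOF. For the upper bounds, apply Lemma 3.3 with $T=1/\lambda$ and $R=R(\lambda)$, and note that the zero estimator has risk at most $L$.

For the lower bounds, choose $\lambda$ so that $\lambda^{2s}=\Psi_n/2$. By (2.1), the integral term at this $\lambda$ is at least $\lambda^{2s}$. Lemma 3.4, with $T=1/\lambda$ and $R=R(\lambda)$, then gives
$$\mathrm{MISE}_n^*(\mathcal G)\ge c\min\{\lambda^{2s},\,R^{-d}/\log(3RT)\}.$$
If $\eta>0$, then $\log(3RT)\le CR^\eta$ and the minimum is of order $\lambda^{2s}$. If $\eta=0$, then $R^{-d}=\lambda^{2s}$ and $\log(3RT)\le C\log(3/\Psi_n)$. ////

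Let $\varphi(t\mid V)=E(e^{it\cdot Z}\mid V)$ and $J(t)=E|\varphi(t\mid V)|^2$. Thus $J=|\varphi_h|^2$ when $V$ is constant. Jensen's inequality gives $J\le I_R\le1$. A reverse inequality makes the tail conditions unnecessary.

**COROLLARY 2.1.1.** *If $I_1\le C_0J$ for some constant $C_0$, then $\mathrm{MISE}_n^*(\mathcal G)$ and $\mathrm{MISE}_n^*(\mathcal S)$ both have the order of*
$$\Psi_n^0=1\wedge\inf_{0<\lambda\le1}\Bigl\{\lambda^{2s}+\frac1n\int_{|t|\le1/\lambda}\frac{dt}{J(t)}\Bigr\}.$$

PROOF. Following Delaigle and Meister (2008), estimate $\varphi_g(t)$ by
$$\{nJ(t)\}^{-1}\sum_ie^{it\cdot X_i}\,\overline{\varphi(t\mid V_i)}.$$
This is unbiased, with variance at most $1/\{nJ(t)\}$. Fourier inversion over $|t|\le1/\lambda$ gives the upper bound on $\mathcal S$. Lemma 3.4, with $R=1$ and $T^{-2s}=\Psi_n^0/2$, gives the lower bound on $\mathcal G\subset\mathcal S$. ////

Remarks: 1) Theorem 2.1 is nonasymptotic, so the error distribution may change with $n$. It includes discrete and singular errors, and errors for which $\varphi_h$ vanishes on an open set.

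2) The lower bounds apply to $\mathcal S$ for every error. A matching upper bound on all of $\mathcal S$ is claimed only under the hypothesis of the corollary and in Theorem 2.2(i). The estimator of Lemma 3.3 depends on the parameters of $\mathcal G$, so it is not adaptive.

3) The logarithm in (ii) enters when the perturbed densities of Lemma 3.4 are required to be nonnegative and to satisfy (B2). Whether it can be removed is not settled here.

### 2.2. Supersmooth Errors

In the rest of Section 2, $d=m=1$. Then $w$ is the Cauchy density, and we take
$$k(x)=\frac{2(x-\sin x)}{\pi x^3},\qquad \varphi_k(t)=(1-|t|)_+^2 .$$
In this subsection $V$ is constant. The assumption of Stefanski (1990) on the error is

(S) $\varphi_h$ is real and has no zeros, and $1/\varphi_h(t)\sim\alpha t^\beta\exp(\gamma t^\delta)$ as $t\to\infty$, with $\alpha,\gamma,\delta>0$.

His suggestion concerned the supremum norm. For integrated squared error the answer is as follows.

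**THEOREM 2.2.** (i) *If (S) holds and $E|Z|^\nu<\infty$ for some $\nu>0$, then $\mathrm{MISE}_n^*(\mathcal G)$ and $\mathrm{MISE}_n^*(\mathcal S)$ are of order $(\log n)^{-2s/\delta}$.*

(ii) *There is an error density satisfying (S), with $\varphi_h(t)\sim\frac12e^{-t^2/2}$, for which*
$$\mathrm{MISE}_n^*(\mathcal G)=O\{(n^{-1}\log^2n)^{2s/(2s+1)}\}.$$

PROOF. (i) The estimator in Corollary 2.1.1 gives the upper bound. For the lower bound assume $\nu\le1$, and split the integral in (3.2), with $R=1$, at $|x|=D\ge1$. On the inner part use $k*h\ge ck$ and Parseval's relation. On the outer part bound the integrand by $k*h$. This gives
$$I_1(t)\le CD^2\max_{|u-t|\le1}|\varphi_h(u)|^2+CD^{-\nu}.$$
Taking $D=\exp(\gamma|t|^\delta/4)$ shows that $I_1(t)\le C\exp(-c|t|^\delta)$. Now apply Lemma 3.4 with $R=1$ and $T$ a large multiple of $(\log n)^{1/\delta}$.

(ii) For each $l\ge1$ choose an integer $N=N_l\ge\max(2N_{l-1}^5,2^{l^2})$, where $N_0=2$, and points $x_1,\dots,x_N$ with two properties. First, the $2N$ points $\pm x_j$ are at least $N$ apart, and $N\le|x_j|\le N^5$. Second,
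$$\Bigl|N^{-1}\sum_j\cos(tx_j)-\exp(-N^8t^2/2)\Bigr|\le\tfrac12\exp(-4^l)\qquad(|t|\le2^l).$$
Independent normal variables with mean zero and variance $N^8$ have both properties with probability tending to one as $N\to\infty$. The first follows from a union bound, and the second from Hoeffding's inequality on a grid of mesh $N^{-6}$.

Call the $\pm x_j$ the centres of level $l$. With probability $p_l=1/\{2l(l+1)\}$, let $Z$ be a uniformly chosen centre of level $l$ plus $2^{-l}W'$, where $W'$ has density $k$. With the remaining probability $1/2$, let $Z$ be standard normal, with centre $0$. Then
$$-\tfrac14e^{-t^2}\le\varphi_h(t)-\tfrac12e^{-t^2/2}\le\tfrac34e^{-t^2},$$
so (S) holds.

Put $Y=Z+RW$. Let $a(y)=e^{-itx}$ if $y$ is within $N_l^{1/2}$ of a centre $x$ of level $l$, and $a(y)=0$ otherwise. Each such centre is at least $N_l/2$ from every other centre. Also, $Y$ lies within $N_l^{1/2}$ of the centre of $Z$, except on an event of probability $O(RN_l^{-1/2})$. Hence
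$$E\,a(Y)e^{itZ}=p_l\varphi_k(2^{-l}t)+O(RN_l^{-1/2}),\qquad E|a(Y)|^2=p_l+O(RN_l^{-1/2}).$$
By the Cauchy–Schwarz inequality, $I_R(t)\ge p_l/32$ when $l$ is large, $|t|\le2^{l-1}$ and $R\le N_l^{1/4}$. Take $l=\lceil\log_2(2/\lambda)\rceil$. For small $\lambda$ the expression in braces in (2.1) is then at most $\lambda^{2s}+C(n\lambda)^{-1}\log^2(1/\lambda)$. Minimize over $\lambda$ and apply Theorem 2.1. ////

REMARK. Part (i) is close to results of Zhang (1990) and Fan (1991). Part (ii) shows that $I_R$ cannot be replaced in (2.1) by $|\varphi_h|^2$ or by its local maxima.

### 2.3. Replicated Measurements

Now suppose that $U+\varepsilon_1,\dots,U+\varepsilon_p$ are observed on each of the $n$ subjects, with $p$ fixed. Take $X$ to be a location equivariant statistic of these values, and $V$ the vector of residuals from it. This loses no information.

**THEOREM 2.3.** (i) *Let the $\varepsilon_j$ be independent and uniform on $[-1,1]$. If $p=1$ and $\eta>0$, then*
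$$\mathrm{MISE}_n^*(\mathcal G)\asymp n^{-2s/\{2s+3+2s/(1+\eta)\}}.$$
*If $p\ge2$, the minimax risks over $\mathcal G$ and $\mathcal S$ are both of order $(n\log n)^{-2s/(2s+3)}$.*

(ii) *Given an unobserved subject-specific variance $\tau$, let the $\varepsilon_j$ be independent $N(0,\tau)$. Let $\tau$ have density $\kappa\tau^{\kappa-1}$ on $(0,1)$, where $\kappa>0$. If $p\ne2\kappa+1$, the minimax risks over $\mathcal G$ and $\mathcal S$ are both of order*
$$n^{-2s/(2s+1+b)},\qquad b=\max(2\kappa,\;4\kappa-p+1).$$
*If $p=2\kappa+1$, they are of order $(n^{-1}\log n)^{2s/(2s+1+2\kappa)}$.*

PROOF. (i) If $p=1$, Lemma 3.5 gives $I_R(t)\asymp(\sin^2t+R^{-2})/t^2$ for $|t|\ge1$, and $I_R(t)\asymp1$ otherwise. Therefore $\int_{|t|\le T}dt/I_R\asymp RT^3$ for $T\ge4$, and Theorem 2.1 applies.

If $p\ge2$, let $X$ be the midrange. Given $V$, the error $Z$ is uniform on $[-\ell,\ell]$, where $\ell$ is one minus half the range. The density of $\ell$ is $p(p-1)\ell(1-\ell)^{p-2}$. For $|t|\ge2$,
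$$J(t)=E\frac{\sin^2(t\ell)}{(t\ell)^2}\asymp t^{-2}\log|t|,\qquad|\varphi'(t\mid V)|\le C/|t|.$$
Lemma 3.5 gives $I_1\le CJ$, and Corollary 2.1.1 applies.

(ii) Let $X$ be the mean, so that $\varphi(t\mid V)=E\{\exp(-\tau t^2/2p)\mid V\}$. Since $\tau\le1$, we have $|\varphi'(t\mid V)|\le C\varphi(t/2\mid V)$. Lemma 3.6 gives the order of $J$ and shows that $J(t/2)\asymp J(t)$. Lemma 3.5 therefore gives $I_1\le CJ$, and Corollary 2.1.1 applies. ////

Remarks: 1) With uniform errors, a second measurement removes the effect of the zeros and gains a logarithm as well. Any fixed number of further measurements affects only the constant.

2) Replicated normal errors with unknown subject-specific variances were studied by McIntyre and Stefanski (2011). In (ii), where the distribution of the variances is known, each replicate lowers $b$ by one until it reaches $2\kappa$. The same proof shows that $2\kappa$ is the value of $b$ when $\tau$ is observed.

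## 3. Some Technical Lemmas

The dimension $d$ is again arbitrary. Two elementary bounds are used repeatedly:

$$w(x+y)\le2^m(1+|y|^2)^mw(x),\qquad w_r*k_R\le C_Bk_R\quad(r\le BR). \tag{3.1}$$

The second is immediate for $|x|\le2R$. For larger $|x|$, split the convolution integral at $|y|=|x|/2$.

Let $h_v$ be the conditional distribution of $Z$ given $V=v$. Put $Y=Z+RW$ and $e_t(x)=e^{-it\cdot x}$. Since $e^{it\cdot Z}=e^{it\cdot Y}e_t(RW)$,

$$I_R(t)=E\bigl|E\{e_t(RW)\mid Y,V\}\bigr|^2=E\int\frac{|(k_Re_t)*h_V|^2}{k_R*h_V}\,dx. \tag{3.2}$$

In particular $I_R$ is continuous. Define $\|\psi\|_R^2=\int|\psi|^2/k_R$. By Parseval's relation,

$$\|\psi\|_R^2\asymp\sum_{|\alpha|\le m}R^{d-2|\alpha|}\int|\partial^\alpha\varphi_\psi|^2 . \tag{3.3}$$

The first lemma constructs one statistic for each small cell of frequencies.

**LEMMA 3.1.** *Let $R\ge1$, let $Q$ be a cube of side $1/R$, and let $Q^*$ be the concentric cube of side $3/R$. Suppose that $t\in Q$ and $I_R(t)>0$. There are a function $A(x,v)$ and a linear functional $\Lambda$, defined on functions $u$ with $u/w$ bounded, that have the following properties.*

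(i) *If $g\le Mw_r$ with $r\le BR$, then $EA(X,V)=\Lambda(g)$ and $E|A(X,V)|^2\le C_B/I_R(t)$.*

(ii) *For every such $u$,*
$$\int_Q|\varphi_u|^2\le CR^{-d}|\Lambda(u)|^2+C\sum_{1\le|\alpha|\le m}R^{-2|\alpha|}\int_{Q^*}|\partial^\alpha\varphi_u|^2 .$$

PROOF. For a function $a$ with $E|a(Y,V)|^2\le1$, put $b_a(x)=Ea(x+Z,V)$. Jensen's inequality gives $\int k_R|b_a|^2\le1$.

Let $\mathcal B$ be the space of $\psi$ such that $\|\psi\|_R<\infty$ and $\varphi_\psi$ vanishes outside $Q^*$. Define
$$\sigma=\sup\Bigl\{\Bigl|\int\psi b_a\Bigr|:\ \psi\in\mathcal B,\ \|\psi\|_R\le1,\ E|a(Y,V)|^2\le1\Bigr\}.$$
Then $\sigma\le1$. The choice $\psi=k_Re_t$ and (3.2) show that $\sigma^2\ge I_R(t)$.

Fix an admissible pair $(\psi,a)$ for which $\zeta=\int\psi b_a$ satisfies $|\zeta|\ge\sigma/2$. By the definition of $\sigma$,

$$\Bigl|\zeta^{-1}\int\xi b_a\Bigr|\le2\|\xi\|_R\qquad\text{for every }\xi\in\mathcal B. \tag{3.4}$$

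Set
$$A(x,v)=\zeta^{-1}\int\psi(y)a(x+y,v)\,dy,\qquad\Lambda(u)=\zeta^{-1}\int(u*\psi)\,b_a .$$

The Cauchy–Schwarz inequality and (3.1) give
$$E|A(X,V)|^2\le|\zeta|^{-2}E|a(U+RW+Z,V)|^2\le C_B|\zeta|^{-2}\le 4C_B/I_R(t).$$
The formula for the mean follows from Fubini's theorem. This proves (i).

For (ii), let $\bar\varphi$ be the average of $\varphi_u$ over $Q^*$, and put $\xi=u*\psi-\bar\varphi\psi$. Then $\varphi_\xi=(\varphi_u-\bar\varphi)\varphi_\psi$ vanishes outside $Q^*$.

After $Q^*$ is rescaled to a fixed cube, (3.3) becomes the norm of the Sobolev space $H^m$. This space is an algebra because $m>d/2$ (Adams and Fournier, 2003, Theorem 4.39). Extend $\varphi_u-\bar\varphi$ from the cube by a bounded extension operator, and apply the algebra property and Poincaré's inequality. The result is
$$\|\xi\|_R^2+R^d\int_{Q^*}|\varphi_u-\bar\varphi|^2\le C\sum_{1\le|\alpha|\le m}R^{d-2|\alpha|}\int_{Q^*}|\partial^\alpha\varphi_u|^2 .$$
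In particular $\xi\in\mathcal B$. Since $\Lambda(u)-\bar\varphi=\zeta^{-1}\int\xi b_a$, inequality (3.4) gives $|\bar\varphi|\le|\Lambda(u)|+2\|\xi\|_R$. Part (ii) follows. ////

Now put $t_0=1/(2z_0)$. For $|t|\le t_0$,
$$|\varphi_h(t)|\ge\tfrac34\cos\tfrac12-\tfrac14>\tfrac13 .$$
Fix a smooth even function $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$ that vanishes for $|t|\ge t_0/2$. Let $u^\sharp$ denote the function with transform $(1-\chi)\varphi_u$.

**LEMMA 3.2.** *If $g\in\mathcal G$ has scale $r$, then*
$$\int(g^\sharp)^2\le Cr^{-d-\eta},\qquad\int|x|^{2m}(g^\sharp)^2\le Cr^{2m-d-\eta}.$$

PROOF. By (B3) and the triangle inequality, the Hellinger distance between $g$ and $g(\cdot-y)$ is at most $(1+|y|)M^{1/2}r^{-\eta/2}$. By (B2) and (3.1), both densities are at most $C(1+|y|)^{2m}w_r$. Therefore
$$\int\{g(x)-g(x-y)\}^2/w_r(x)\,dx\le C(1+|y|)^{2m+2}r^{-\eta}.$$
Now $g^\sharp=\int\{g-g(\cdot-y)\}K(y)\,dy$, where $K$ is the Schwartz function with transform $\chi$. Minkowski's inequality gives $\int(g^\sharp)^2/w_r\le Cr^{-\eta}$. To finish, note that $w_r\le Cr^{-d}$ and $|x|^{2m}w_r\le Cr^{2m-d}$. ////

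The next two lemmas bound the minimax risk in terms of
$$\Sigma=\Sigma_n(R,T)=\frac1n\int_{|t|\le T}\frac{dt}{I_R(t)},\qquad R,T\ge1 .$$

**LEMMA 3.3.** $\mathrm{MISE}_n^*(\mathcal G)\le C\{T^{-2s}+R^{-d-\eta}+\Sigma\}$.

PROOF. Assume that $\Sigma<\infty$. Assume also that $R$ exceeds a large constant, since otherwise the zero estimator suffices. Because $I_R\le1$, we have $1/n\le C\Sigma$.

*Step 1: a test of the scale.* Choose $B_1\ge2z_0$ with $M\int_{|x|>B_1/2}w\le1/4$. If $g$ has scale $r\le R$, then $\Pr(|X|\le B_1R)\ge9/16$. The density of $X$ is at most $Cr^{-d}$, so there is a constant $B\ge1$ such that this probability is at most $1/6$ when $r>BR$.

Let $H$ be the event that at least a third of the $X_i$ satisfy $|X_i|\le B_1R$. By Chebyshev's inequality,

$$\Pr(H^c)\le C/n\quad\text{if }r\le R,\qquad\Pr(H)\le C/n\quad\text{if }r>BR. \tag{3.5}$$

*Step 2: an inversion inequality.* Tile $\mathbb R^d$ by cubes of side $1/R$, and let $Q_j$ be those that meet $\{t_0\le|t|\le T/2\}$. Since $R$ is large, $Q_j\subset\{|t|\le T\}$ and $Q_j^*\subset\{|t|\ge t_0/2\}$.

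Choose $t_j\in Q_j$ with $R^{-d}/I_R(t_j)\le\int_{Q_j}dt/I_R$. Let $A_j$ and $\Lambda_j$ be given by Lemma 3.1, and define
$$D(u)^2=\int_{|t|\le t_0}|\varphi_u|^2+R^{-d}\sum_j|\Lambda_j(u)|^2 .$$

Let $u$ be the difference of two members of $\mathcal G$ with scales at most $BR$. The cubes $Q_j^*$ have bounded overlap, and $\varphi_u=\varphi_{u^\sharp}$ on each of them. Sum the inequality of Lemma 3.1(ii) over $j$, and use (B1) for $|t|>T/2$. This gives
$$\int u^2\le CD(u)^2+CT^{-2s}+C\int\bigl(|x/R|^2+|x/R|^{2m}\bigr)(u^\sharp)^2 .$$

For every $\epsilon>0$ we have $y^2\le\epsilon+C_\epsilon y^{2m}$, and $\int(u^\sharp)^2\le\int u^2$. Take $\epsilon$ small and move the resulting term to the left side. Since $2m-d-\eta\ge0$, Lemma 3.2 then gives

$$\int u^2\le C\{D(u)^2+T^{-2s}+R^{-d-\eta}\}. \tag{3.6}$$

*Step 3: the estimator.* Put
$$\hat\varphi(t)=\frac1{n\varphi_h(t)}\sum_ie^{it\cdot X_i}\quad(|t|\le t_0),\qquad\hat\Lambda_j=\frac1n\sum_iA_j(X_i,V_i),$$
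and, for a candidate density $q$,
$$\Delta(q)^2=\int_{|t|\le t_0}|\hat\varphi-\varphi_q|^2+R^{-d}\sum_j|\hat\Lambda_j-\Lambda_j(q)|^2 .$$

Let $\tilde g$ minimize $\Delta$, to within $T^{-s}$, over the members of $\mathcal G$ with a scale at most $BR$. Put $\tilde g=0$ if there are none. Since $\Delta$ is a distance in a separable Hilbert space, $\tilde g$ can be chosen measurably from a countable set.

Let $\hat g_0$ be the inverse transform of $\hat\varphi\,1(|t|\le t_0)$. The estimator is $\tilde g$ on $H$ and $\hat g_0$ on $H^c$.

Suppose that $r\le BR$. Lemma 3.1(i) gives $E\Delta(g)^2\le C\Sigma$, and the triangle inequality gives $D(\tilde g-g)\le2\Delta(g)+T^{-s}$. By (3.6), the contribution of $H$ to the risk obeys the stated bound. If instead $r>BR$, this contribution is at most $C\Pr(H)\le C/n$.

On $H^c$, the frequencies $|t|\le t_0$ contribute at most $C/n$ in expectation. The other frequencies contribute at most $\Pr(H^c)\int_{|t|>t_0}|\varphi_g|^2$. This is at most $C/n$ if $r\le R$, by (3.5). It is at most $CR^{-d-\eta}$ if $r>R$, by Lemma 3.2. ////

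The lower bound uses the Salem–Zygmund inequality (Kahane, 1985, Chapter 6). Let $\omega_j$ be independent random signs, let $\theta_j$ be real, and let $\nu_j\in\mathbb Z^d$ have coordinates bounded by $N\ge1$ in absolute value. Then, with probability at least $3/4$,
$$\sup_x\Bigl|\sum_j\omega_j\theta_je^{i\nu_j\cdot x}\Bigr|^2\le C_d\log(N+1)\sum_j\theta_j^2 .$$

**LEMMA 3.4.** *With a constant $c$ that does not depend on the distribution of $(Z,V)$,*
$$\mathrm{MISE}_n^*(\mathcal G)\ge c\,\epsilon^2,\qquad\epsilon^2=\min\Bigl\{T^{-2s},\ R^{-d-\eta},\ \frac{R^{-d}}{\log(3RT)},\ \Sigma\Bigr\}.$$

PROOF. *Step 1: the frequencies.* Fix $\delta_0\le1/2$ such that $\varphi_k\ge1/2$ for $|t|\le\delta_0$. By (3.2), $I_R(t)\ge\varphi_k(Rt)^2\ge1/4$ for $|t|\le\delta_0/R$. Since $I_R\le1$, the annulus $\delta_0/R<|t|\le T$ carries at least one fifth of the integral $\Sigma$.

Average over translates of the lattice $(4/R)\mathbb Z^d$. For some translate, the lattice points in the annulus satisfy
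$$\sum_t\{nI_R(t)\}^{-1}\ge(R/4)^d\epsilon^2/5 .$$
For each such point $t$ there is at most one other point $t'$ with $|t+t'|<2/R$. From each of these pairs discard the point with the smaller term. The remaining points $t_j$ retain half of the bound, and $|t_j\pm t_l|\ge2/R$ for $j\ne l$.

We can therefore choose $\theta_j>0$ with

$$\theta_j^2\le\frac1{nI_R(t_j)},\qquad\theta^2:=\sum_j\theta_j^2=\frac{(R/4)^d\epsilon^2}{10}. \tag{3.7}$$

*Step 2: the densities.* For a sign vector $\omega$ put
$$q_\omega(x)=\sum_j\omega_j\theta_j\sin(t_j\cdot x),\qquad g_\omega=w_{aR}+\rho\,k_Rq_\omega .$$
The constant $a\ge1$ is chosen large, and then $\rho>0$ is chosen small. Each $g_\omega$ integrates to one because $k$ is even.

The functions $\psi_j=\rho\theta_jk_R\sin(t_j\cdot x)$ have disjoint spectra, up to null sets, and so are orthogonal. Since $R|t_j|\ge\delta_0$, they satisfy $\int\psi_j^2\asymp\rho^2\theta_j^2R^{-d}$. Also $\int k_Rq_\omega^2\le\theta^2$, because $\varphi_k\{R(t_j\pm t_l)\}=0$ for $j\ne l$.

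The $t_j$ lie in one translate of $(4/R)\mathbb Z^d$, and $\theta^2\log(3RT)\le1$. By the Salem–Zygmund inequality, $\sup|q_\omega|\le C$ on a set $\Omega$ containing at least three quarters of the sign vectors. For $\omega\in\Omega$, the density $g_\omega$ belongs to $\mathcal G$ with scale $aR$, for the following reasons.

- For small $\rho$, $|g_\omega-w_{aR}|\le w_{aR}/2$. This gives (B2), and also $g_\omega\ge ck_R$.
- The integral in (B1) is at most $Ca^{-d}+C\rho^2T^{2s}\theta^2R^{-d}\le Ca^{-d}+C\rho^2$.
- The squared Hellinger distance from $w_{aR}$ to a shift of it by $|y|\le1$ is at most $C(aR)^{-2}$. That from $w_{aR}$ to $g_\omega$ is at most $C_a\rho^2\theta^2\le C_a\rho^2R^{-\eta}$. The triangle inequality gives (B3).

*Step 3: Assouad's argument.* Suppose that $\omega,\omega'\in\Omega$ differ only in coordinate $j$. Use $g_\omega\ge ck_R$, (3.2) and (3.7). The chi-squared divergence between the two distributions of $(X,V)$ is at most
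$$C\,E\int\frac{|\psi_j*h_V|^2}{k_R*h_V}\le C\rho^2\theta_j^2I_R(t_j)\le C\rho^2/n .$$
For small $\rho$, the distributions of the two samples are therefore within $1/2$ in total variation.

Given any estimator $\hat g$, put $\hat\omega_j=\int(\hat g-w_{aR})\psi_j\big/\int\psi_j^2$. Bessel's inequality gives
$$\int(\hat g-g_\omega)^2\ge\sum_j(\hat\omega_j-\omega_j)^2\int\psi_j^2 .$$
For a pair as above,
$$E_\omega(\hat\omega_j-\omega_j)^2+E_{\omega'}(\hat\omega_j-\omega_j')^2\ge1 .$$
For each $j$, at least half of all sign vectors belong to such a pair. Averaging over $\omega$ shows that the maximum risk is at least $\frac14\sum_j\int\psi_j^2\ge c\,\epsilon^2$. ////

The last two lemmas serve to evaluate $I_R$. In them $d=m=1$, and $k$ is as in Section 2.2.

**LEMMA 3.5.** *Suppose that $E|Z|<\infty$ and that $\Pr(|Z|\le1\mid V)\ge1/2$ almost surely. Then, for $R\ge1$,*
$$\tfrac1{16}E\max_{|u-t|\le1/(2R)}|\varphi(u\mid V)|^2\le I_R(t)\le C\max_{|u-t|\le1/R}E\bigl\{|\varphi(u\mid V)|^2+R^{-2}|\varphi'(u\mid V)|^2\bigr\}.$$

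PROOF. The function $\xi=(k_Re_t)*h_V$ has transform $\varphi_k\{R(u-t)\}\varphi(u\mid V)$. By the Cauchy–Schwarz inequality, the integral in (3.2) is at least $(\int|\xi|)^2\ge\max|\varphi_\xi|^2$. This gives the first bound.

For the second, $k_R*h_V\ge ck_R$ by (3.1), so $I_R(t)\le CE\|\xi\|_R^2$. Apply (3.3), noting that $\varphi_k$ and $\varphi_k'$ are bounded. ////

**LEMMA 3.6.** *In the model of Theorem 2.3(ii), as $|t|\to\infty$,*
$$J(t)\asymp|t|^{-b}\ \text{ if }p\ne2\kappa+1,\qquad J(t)\asymp|t|^{-2\kappa}/\log|t|\ \text{ if }p=2\kappa+1 .$$

PROOF. If $p=1$, then $\varphi_h(t)\asymp|t|^{-2\kappa}$ by direct integration.

Otherwise put $q=p-1$, $\mu=\kappa-q/2$ and $\theta=t^2/2p$. The residual sum of squares $S$ is distributed as $\tau\chi_q^2$, and $\tau$ depends on $V$ only through $S$. Hence
$$J(t)=C\int_0^\infty S^{q/2-1}\frac{F(S,\theta)^2}{F(S,0)}\,dS,\qquad F(S,\theta)=\int_0^1\tau^{\mu-1}e^{-S/(2\tau)-\theta\tau}d\tau .$$

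The range $S>1$ contributes $O\{\exp(-\sqrt{2\theta})\}$. This follows from $F(S,\theta)^2\le F(S,0)F(S,2\theta)$ and $S/(4\tau)+2\theta\tau\ge\sqrt{2S\theta}$.

For $S\le1$, we have $F(S,0)\asymp f(S)$, where $f(S)$ equals $1$, $\log(2/S)$ or $S^\mu$ according as $\mu$ is positive, zero or negative. Substitute $S=y/\theta$. Then $F(S,\theta)=\theta^{-\mu}G_\theta(y)$, where
$$G_\theta(y)=\int_0^\theta x^{\mu-1}e^{-y/(2x)-x}dx .$$
Uniformly for $\theta\ge2$, the function $G_\theta$ is at most $Cf(y)$ for $y\le1$, is at most $Ce^{-c\sqrt y}$ for $y\ge1$, and is bounded below on $[1,2]$. The range $S\le1$ therefore contributes a term of order
$$\theta^{-q/2-2\mu}\int_0^\theta\frac{y^{q/2-1}G_\theta(y)^2}{f(y/\theta)}\,dy .$$
In the three cases this is of order $\theta^{-2\kappa+q/2}$, $\theta^{-\kappa}/\log\theta$ and $\theta^{-\kappa}$, respectively. ////
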